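# Derandomizing Neural SDE Training: Explicit Wiener-Space Cubature at the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubature on Wiener space replaces Brownian motion by finitely many weighted paths. To train a neural stochastic differential equation (SDE), one wants to compute these paths once, without knowing the vector fields. The classical cubature tree allows this, but its error bound is only logarithmic in the number of paths. We give a deterministic algorithm whose only inputs are the noise dimension and an accuracy $\varepsilon$. In time $\varepsilon^{-2-o(1)}$ it produces $n\le\varepsilon^{-2-o(1)}$ piecewise linear paths with signed weights. This one rule has error $\varepsilon^{1-o(1)}$ for every SDE with bounded analytic or Gevrey vector fields, in every state dimension, with no ellipticity or bracket condition. The bound covers smooth path-dependent losses and their parameter gradients, and the exponent $2$ is optimal for the class considered. Monte Carlo simulation of these equations can therefore be derandomized with no loss in the exponent. The proof combines recombination in a discrete nilpotent group with a pseudorandom compression of operator products.

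**Keywords:** neural stochastic differential equations, Wiener-space cubature, recombination, derandomization, rough paths

## 1 Introduction

Training a neural SDE means minimizing an expectation over Brownian paths, which is usually estimated by sampling with error $n^{-1/2}$. Snow and Krishnamurthy (2025) proposed to use a deterministic list of weighted paths instead, prepared before training and reused for every parameter value. Their proposal raises a basic question.

*Can one efficiently compute a single list of $n$ paths that works for all models, with an error that decays like a fixed power of $n$?*

Earlier methods meet some of these requirements.

1. *The cubature tree.* Iterating a formula of degree $m$ (Lyons and Victoir, 2004) gives paths that do not depend on the model. Their number is exponential in the number of steps, so the error bound is $O((\log n)^{-(m-1)/2})$.
2. *Recombination in state space.* Merging particles makes the growth polynomial (Litterer and Lyons, 2012; Müller-Gronbach and Yaroslavtseva, 2016; Ninomiya and Shinozaki, 2025). The merging depends on the vector fields, so it must be repeated when they change.
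3. *High-degree formulae.* The ARCANE rules of Koepernik, Coxon and Foster (2026) are independent of the model and perform very well numerically. Their convergence theorems, like those of Bayer and Friz (2013) for path functionals, give no rate.
4. *Quasi-Monte Carlo.* The bounds of Ouyang, Pan and He (2026) concern randomized rules and have constants that depend on the number of time steps. Ouyang, Guo and Wang (2026) report bounds of Ouyang, Dick and Ye that are uniform in that number. We know the latter work only through this report and cannot compare its hypotheses with ours.

Snow and Krishnamurthy state an $O(n^{-1})$ bound that is uniform over $L^1$-Lipschitz path functionals. It cannot hold in that generality. The distance to the nearest of the $n$ computed trajectories is such a functional, and the rule assigns it the value zero. Already for Brownian motion its expectation is at least $c(\log n)^{-1/2}$ (see Creutzig et al., 2009). Some smoothness of the loss is therefore needed.

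We answer the question affirmatively for smooth losses and a class of vector fields that includes all tanh networks. The rate is $n^{-1/2+o(1)}$. To our knowledge, no efficient deterministic construction was known to achieve any fixed positive exponent on this class.

### 1.1 Neural SDE

Rescale the horizon to $[0,1]$. Let $B$ be a $d$-dimensional Brownian motion and put $B^0_t=t$. In Stratonovich form the model is

$$dX_t=\sum_{i=0}^d V_i^\theta(X_t)\circ dB^i_t,\qquad X_0=\zeta^\theta(v)\in\mathbb R^{d_x}.\tag{1}$$

Here $v$ is a standard Gaussian vector independent of $B$, and $\theta$ ranges over a compact set $\Theta$. Smooth time dependence is included by making time a state coordinate. We omit $\theta$ when it is fixed, and write $X^x$ for the solution started at $x$.

### 1.2 Learning Framework

#### 1.2.1 Loss Functional

We consider the objective

$$\mathcal J(\theta)=\mathbb E[\mathcal L(X)],\qquad \mathcal L(X)=f(X_1)+\int_0^1g(X_t)\,dt.$$

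Other common losses take this form after the state is enlarged (Section 2.2).

Let $\omega$ be a piecewise linear path with $\omega^0_t=t$. Replacing $B$ by $\omega$ in (1) gives an ODE. We write $\phi^x_\omega$ for its solution path from $x$, and $\Phi_\omega(x)$ for the endpoint. A *rule* is a list $(\omega_z,\lambda_z)_{z\le n}$ with $\lambda_z\in\mathbb R$. Its error is

$$\mathrm{Err}(x)=\sum_z\lambda_z\mathcal L(\phi^x_{\omega_z})-\mathbb E[\mathcal L(X^x)].$$

#### 1.2.2 Main Results: One Explicit Rule for All Models

**Meta-Theorem 1.** *A rule with at most $n$ paths can be computed deterministically, in time $n^{1+o(1)}$ and from $d$ and $n$ alone, such that $|\mathrm{Err}(x)|\le n^{-1/2+o(1)}$ for all models and losses satisfying A1 and A2 below. No rule achieves a larger exponent on this class.*

**Meta-Corollary 1.** *The same rule approximates $\mathcal J$, its gradient and its Hessian at this rate, uniformly on $\Theta$.*

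**Remarks.**

1. *Method.* The construction has two parts. The first builds an accurate cubature tree with unusually few time steps. It recombines only those random walks whose low-order iterated integrals agree exactly. The second part compresses the tree, viewed as a product of averages of unitary operators.
2. *Why both parts are needed.* Put $L=\log_2(1/\varepsilon)$. Even for analytic data, the available bound on the $r$th derivative of the diffusion semigroup is $e^{Cr^2}$. Usual Taylor estimates therefore require $2^{C\sqrt L}$ time steps. Our compression of $k$ steps has an overhead of about $2^{(\log k)^2}$, which would put the model-dependent constant $C$ into the exponent. The first part reduces the number of steps to $2^{o(\sqrt L)}$.
3. *Scope.* The weights are signed, and the result is asymptotic. The $o(1)$ terms decay far too slowly for the algorithm to be practical as it stands.

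*Organization.* Section 2 constructs the short tree (Theorem 2). Section 3 compresses it and states the main result (Theorem 5). All proofs are in the appendix.

## 2 Wiener Space Cubature with Long Time Steps

### 2.1 Cubature Formulation

For a word $w=(w_1,\dots,w_j)$ over $\{0,\dots,d\}$, put $|w|=j$ and

$$S^w_{t,t'}=\int_{t<t_1<\dots<t_j<t'}d\omega^{w_1}_{t_1}\cdots d\omega^{w_j}_{t_j},\qquad S^\emptyset=1,\qquad V_w=V_{w_1}\cdots V_{w_j}.$$

We use two standard identities (Friz and Victoir, 2010). Chen's identity is $S_{t,t''}=S_{t,t'}\otimes S_{t',t''}$. The shuffle identity says that $S^wS^{w'}$ is the sum of $S^{w''}$ over all shuffles $w''$ of $w$ and $w'$.

Write $S^{\le m}=(S^w)_{|w|\le m}$ and $\|S\|_*=\max_{1\le|w|\le2}|S^w|^{1/|w|}$. By Chen's identity, $\|\cdot\|_*$ is subadditive under concatenation.

Derivatives carry the Euclidean operator norm, and $\|u\|_r=\max_{j\le r}\sup_x|\nabla^ju(x)|$. The transition operators of (1) are denoted by $P_{t,t'}$. The symbol $\log$ means $\log_2$.

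### 2.2 Preliminaries: Assumptions

Fix $M,\gamma\ge1$ and an integer $\kappa\ge0$. The algorithm is not told these constants.

**A1.** The vector fields may switch at multiples of $2^{-\kappa}$ and are otherwise autonomous. They satisfy $|\nabla^rV_i(x)|\le M^{r+1}(r!)^\gamma$ for all $x$ and $r\ge0$.

**A2.** For all $x$ and $r\ge0$,

$$|\nabla^rf(x)|\le e^{M(1+r^2)}(1+|x|)^M,\qquad |\nabla^rg(x)|\le M^{r+1}(r!)^\gamma(1+|x|)^M.$$

**A3** (used only in Corollary 6). A1 and A2 hold uniformly on an open neighbourhood of $\Theta$. On that neighbourhood, $V_i,f,g$ are smooth in $(\theta,x)$ and $\zeta$ is smooth in $(\theta,v)$. Each of their derivatives, including order zero, grows at most polynomially in $x$ or $v$, uniformly in $\theta$.

*Discussion of Assumptions.* A tanh network of any width and depth extends to a bounded holomorphic function on a complex strip. By Cauchy's estimates it satisfies A1 with $\gamma=1$, and so does the Itô–Stratonovich correction. It also satisfies A3.

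No non-degeneracy is assumed, so auxiliary coordinates can be added. Copies of the state frozen at dyadic times give losses of the form $f(X_{t_1},\dots,X_{t_j})$. Appending the hidden state of a controlled differential equation gives discriminators of the kind used by Kidger et al. (2021). The test loss $\int_0^1(X_t-\sin2\pi t)^2dt$ of Snow and Krishnamurthy satisfies A2.

### 2.3 Cubature Path Construction and Error

Let $\varepsilon=2^{-L}$ with $L$ a large integer, and set

$$m=\Big\lfloor\frac{\log L}{100\log(d+1)}\Big\rfloor,\quad k=2^{\lceil\sqrt{L/m}\,\rceil},\quad h=\frac1k,\quad N=4\lceil L^{0.6}\rceil,\quad R=\lceil L^{0.45}\rceil.$$

For $l=1,\dots,R$, let $K=l\,2^{\lceil L^{0.6}\rceil}$ and $\tau=1/K$. The *fine grid* consists of the multiples of $\tau$, and the *coarse grid* of the multiples of $h$. The *walk* has independent straight steps, each uniform on the $2d$ vectors $\tau e_0\pm\sqrt{d\tau}\,e_i$. A *block* is a walk path of duration $h$. Let $\mu$ be the law of a block.

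For each $l$ we build a sparse substitute for $\mu$.

1. Let $\mathcal F_i$ be the space of functions of $i$-step paths spanned by
$$\mathbf 1[S^{\le m}_{0,i\tau}=y]\,S^w_{0,i\tau}\qquad\text{and}\qquad S^w_{t,t'}.$$
Here $|w|\le N$, the value $y$ is any attainable one, and $t<t'\le i\tau$ lie on the fine grid.
2. Start from the empty path. For $i=1,\dots,Kh$, append an independent step. Then replace the resulting measure by a probability measure on at most $\dim\mathcal F_i$ of its atoms, with the same integrals on $\mathcal F_i$. This amounts to finding a vertex of a linear program. Call the final measure $\nu^\circ$.
3. Call a block *admissible* if $\|S_{t,t'}\|_*\le(t'-t)^{2/5}$ for all fine-grid times $t<t'$ in it. Let $\nu=\nu_l$ be $\nu^\circ$ conditioned on admissibility.

Recombination within cells is due to Litterer and Lyons (2012). Matching signatures on subintervals appears in ARCANE. Our cells are the points of a discrete nilpotent group whose step $m$ grows slowly. They are few because such groups have polynomial growth, and they do not involve the model.

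**Lemma 1.** *For $L$ large in terms of $d$, the following hold.*

*(a) The measures $\nu^\circ$ and $\mu$ agree on $\mathcal F_{Kh}$. The measure $\nu$ has $q\le2^{L^{0.62}}$ atoms and rational weights, and is computable in time $2^{o(L)}$.*

*(b) Let $t<t'$ lie on the fine grid of $[0,1]$, and let $p$ be even with $p|w|\le N$. Under both $\mu^{\otimes k}$ and $(\nu^\circ)^{\otimes k}$,*

$$\mathbb E|S^w_{t,t'}|^p\le\big(e^{1+d}\sqrt{p(t'-t)}\big)^{p|w|}.\tag{2}$$

*(c) Inadmissible blocks have $\nu^\circ$-probability at most $2^{-4L}$.*

We combine the $R$ grids with the extrapolation weights $c_l=(-1)^{R-l}l^R/(l!\,(R-l)!)$. The formula for the $R$th difference of a monomial gives

$$\sum_lc_l=1,\qquad\sum_lc_l\,l^{-j}=0\quad(1\le j<R),\qquad\sum_l|c_l|\le(2e)^R.\tag{3}$$

**Theorem 2 (Long-Step Cubature Error).** *Assume A1, and let $\|F\|_r\le e^{M(1+r^2)}$ for all $r$. For $L$ large in terms of $d,M,\gamma,\kappa$ only,*

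$$\Big\|\sum_{l=1}^Rc_l\,\mathbb E_{\omega\sim\nu_l^{\otimes k}}[F\circ\Phi_\omega]-P_{0,1}F\Big\|_0\le2^{-2L}.$$

*Exponential Complexity.* Each of these trees may still have $q^k$ paths. The next section reduces this to $2^{(2+o(1))L}$.

## 3 Model-Independent Compression of the Cubature Tree

The tools in this section come from complexity theory.

- We start from the generator of Impagliazzo, Nisan and Wigderson (1994). Hoza, Pyne and Vadhan (2021) used it for permutations of unbounded size.
- Signed generators were introduced by Braverman, Cohen and Garg (2018). Reducing their error by Richardson iteration follows Cohen et al. (2021), Pyne and Vadhan (2021) and Hoza (2021).
- To obtain the sharp exponent, we drive that iteration with a simplified form of the wide walk of Ta-Shma (2017). Jeronimo et al. (2022) extended Ta-Shma's analysis to operators.

From this literature we use only the following lemma without proof.

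### 3.1 Pre-Processing Algorithm

**Lemma 3 (Alon, Goldreich, Håstad and Peralta, 1992).** *For $\ell\ge1$ and $0<\beta<1$, there is a map from $2\lceil\log(\ell/\beta)\rceil$ uniform bits to a vector $\alpha\in\mathbb F_2^\ell$ such that $|\mathbb E(-1)^{\langle y,\alpha\rangle}|\le\beta$ for every $y\ne0$. The map can be tabulated in time polynomial in $\ell/\beta$.*

We call $\alpha$ a *$\beta$-biased vector*. Set

$$s=\lfloor m^{1/4}\rfloor,\qquad b=\lceil L^{0.75}\rceil,\qquad H=\lceil L^{0.35}\rceil,$$

$$J_1=\lceil L^{0.2}\rceil,\qquad k_1=k^{J_1},\qquad J_2=\Big\lceil\frac{L}{(s-9)\log k_1}\Big\rceil.$$

**Definition (Wide walk).** Take $y_1$ uniform in $(\mathbb F_2^\ell)^s$ and put $y_{j+1}=y_j+\alpha_j$, where the $\alpha_j$ are independent $\beta$-biased vectors. Let $\sigma_j\in\mathbb F_2^\ell$ be component $j\bmod s$ of $y_j$. The sequence $(\sigma_1,\dots,\sigma_J)$ is called $\mathrm{Walk}(\ell,J,\beta)$. It uses at most $s\ell+2J\lceil\log(s\ell/\beta)\rceil$ bits.

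**Definition (String matrices).** A *string matrix* is an upper triangular matrix indexed by $0,\dots,k$. Its $(i,j)$ entry is a formal linear combination of strings of $j-i$ blocks, and strings multiply by concatenation. For a distribution $\rho$ on blocks, $\mathbf T_\rho$ has the empty string on the diagonal, $-\sum_a\rho(a)\,a$ on the superdiagonal, and zeros elsewhere.

The $(0,k)$ entry of $\mathbf T_\nu^{-1}$ is the whole tree $\nu^{\otimes k}$. The algorithm computes a sparse approximate inverse. It enumerates all values of the bits it uses, so it is deterministic.

**Algorithm 1.** Input: $d$ and $L$. For each $l=1,\dots,R$, do the following.

1. Compute $\nu$. Round its weights to multiples of $2^{-b}$, obtaining a probability measure $\tilde\nu$ with $\|\nu-\tilde\nu\|_1\le q2^{-b}$.
2. Let $\mathrm{Gen}_0$ map $b$ uniform bits to a block with law $\tilde\nu$. Let $\mathrm{Gen}_{i+1}$ output $\mathrm{Gen}_i(\sigma)$ followed by $\mathrm{Gen}_i(\sigma+\alpha)$, where $\alpha$ is $k^{-s-5}$-biased. Its seed consists of $\sigma$ and the bits that produce $\alpha$. Put $\mathrm{Gen}=\mathrm{Gen}_{\log k}$, and let $\ell_0$ be its seed length.
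3. Call a string *regular* if $\|S_{t,t'}\|_*\le4H\sqrt{t'-t}$ for all coarse-grid times $t<t'$. If $\mathrm{Gen}(\sigma)=a_1\cdots a_k$ is regular, put $\mathbf A(\sigma)_{ij}=a_{i+1}\cdots a_j$ for $i\le j$. Otherwise put $\mathbf A(\sigma)=0$.
4. Take $(\sigma_j)$ from $\mathrm{Walk}(\ell_0,J_1,k^{-s})$, and take independent blocks $a_1,\dots,a_{J_1}$ with law $\tilde\nu$. Form
$$\mathbf Y=\sum_{j=1}^{J_1}\Big[\prod_{i<j}\big(I-\mathbf A(\sigma_i)\mathbf T_{\delta_{a_i}}\big)\Big]\mathbf A(\sigma_j).$$
Regard $\mathbf Y$ as a function of the $\ell_1$ bits used in this step.
5. Take $(\sigma_j)$ from $\mathrm{Walk}(\ell_1,J_2,k_1^{-s})$ and form
$$\mathbf Z=\sum_{j=1}^{J_2}\Big[\prod_{i<j}\big(I-\mathbf Y(\sigma_i)\mathbf T_\nu\big)\Big]\mathbf Y(\sigma_j).$$
6. Output the strings in $\mathbb E\,\mathbf Z_{0k}$, with their coefficients multiplied by $c_l$.

Products are ordered by increasing index. If $L$ is below a threshold depending only on $d$, the algorithm instead returns the single path $t\mapsto te_0$ with weight one.

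### 3.2 Complexity Guarantees

**Theorem 4 (Tree Compression).** *Let $L$ be large in terms of $d$, fix $l$, and write $\mathbb E\,\mathbf Z_{0k}=\sum_a\lambda_a\,a_1\cdots a_k$.*

*(a) The sum has at most $2^{(2+o(1))L}$ terms and is computed in time $2^{(2+o(1))L}$. Moreover $\sum_a|\lambda_a|\le2^{o(L)}$.*

*(b) For all contractions $U_{i,a}$ on any Hilbert space,*

$$\Big\|\sum_a\lambda_aU_{1,a_1}\cdots U_{k,a_k}-\prod_{i=1}^k\mathbb E_{a\sim\nu}U_{i,a}\Big\|\le(k+1)2^{-L}.$$

*(c) For each output path, $[0,1]$ splits into at most $L^{0.6}$ intervals, within each of which $\|S_{t,t'}\|_*\le5H(t'-t)^{2/5}$ for all $t<t'$.*

We can now state the main result.

**Theorem 5 (Explicit Universal Cubature).** *On input $d$ and $\varepsilon=2^{-L}$, Algorithm 1 uses $\varepsilon^{-2-o(1)}$ bit operations. It returns $n\le\varepsilon^{-2-o(1)}$ paths, each with $\varepsilon^{-o(1)}$ linear pieces, and rational weights with $\sum_z|\lambda_z|\le\varepsilon^{-o(1)}$. These $o(1)$ terms depend only on $d$. For every $\delta>0$, the following hold.*

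*(a) In every state dimension, for every model and loss satisfying A1 and A2,*

$$|\mathrm{Err}(x)|\le C(1+|x|)^C\,\varepsilon^{1-\delta},\qquad C=C(d,d_x,M,\gamma,\kappa,\delta).$$

*(b) Suppose also that the flows of all the $V_i$ preserve a probability measure $\pi$, that $g=0$, and that $\|f\|_r\le e^{M(1+r^2)}$ for all $r$. Then $\|\mathrm{Err}\|_{L^2(\pi)}\le C\varepsilon^{1-\delta}$, with $C$ independent of $d_x$.*

Define the cubature objective $\mathcal J_\varepsilon(\theta)=\sum_z\lambda_z\,\mathbb E_v\big[\mathcal L(\phi_{\omega_z}^{\zeta^\theta(v)})\big]$. As in Snow and Krishnamurthy, the rule replaces the Brownian motion and leaves the finite-dimensional variable $v$ unchanged.

**Corollary 6 (Training).** *Under A1–A3, for every $j\ge0$ and $\delta>0$,*

$$\sup_{\theta\in\Theta}|\nabla^j\mathcal J_\varepsilon(\theta)-\nabla^j\mathcal J(\theta)|=O(\varepsilon^{1-\delta}).$$

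*In particular, every minimizer of $\mathcal J_\varepsilon$ on $\Theta$ is $O(\varepsilon^{1-\delta})$-optimal for $\mathcal J$. Every $\theta\in\Theta$ with $|\nabla\mathcal J_\varepsilon(\theta)|\le\varepsilon$ has $|\nabla\mathcal J(\theta)|=O(\varepsilon^{1-\delta})$.*

#### 3.2.1 Bound Discussion

A standard rank argument (compare Alon, 2009) shows that the construction loses nothing in the exponent.

**Proposition 7.** *For every rule with $n\ge2$ paths, there are a model and a loss satisfying A1 and A2 with $d_x=2$, $M=7$, $\gamma=3$ and $\kappa=0$, such that*

$$|\mathrm{Err}(0)|\ge n^{-1/2}\exp\big(-C(\log n)^{2/3}\big),$$

*where $C$ is an absolute constant.*

This is a statement about the whole class. It does not exclude faster rates on smaller classes.

## 4 Conclusions

For SDEs with Gevrey vector fields, one list of paths, computed in essentially the time needed to print it, attains the Monte Carlo exponent for all models at once. The guarantee has no failure probability and extends to gradients.

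Our argument does not give positive weights, cover coefficients of finite smoothness, or provide usable constants. For the last reason we report no numerical study.

## 5 Appendix: Proofs

Throughout, $L$ is large. In Sections 5.1 and 5.3, constants and $o(L)$ terms depend only on $d$. In Section 5.2 they may also depend on $M,\gamma,\kappa$. From Section 5.4 on they may further depend on $d_x$ and on a fixed order of differentiation. Every walk path on $[0,1]$ has $\ell^1$-length

$$1+\sqrt{dK}\le\Lambda:=2^{L^{0.6}}.$$

### 5.1 Lemma 1

(a) Fix the last step of a path with $i+1$ steps. By Chen's identity, every function in $\mathcal F_{i+1}$ then becomes a function in $\mathcal F_i$ of the first $i$ steps. By induction, the recombined measure agrees with the law of the walk on $\mathcal F_i$ for every $i$.

Rescale the coordinates so that the steps are $e_0\pm e_i$. This does not change $\mathcal F_i$. Now $|w|!\,S^w$ is an integer of absolute value at most $K^{|w|}$. There are at most $2L^{0.01}$ words of length at most $m$. Hence

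$$\dim\mathcal F_i\le(d+1)^{N+1}\big((3K^m)^{2L^{0.01}}+K^2\big)\le2^{L^{0.62}}.$$

In each linear program, the matrix entries are multiples of $1/N!$ bounded by $K^N$. The right-hand sides are moments of the walk, so their denominators divide $N!\,(2d)^K$. Each program thus has bit size $2^{o(L)}$, and a vertex can be found in polynomial time. There are at most $K$ programs.

(b) Put $\Delta=t'-t\le1$. In the expected signature of one step, the terms of odd degree in the spatial increment vanish. By independence, for $z>0$ the walk satisfies

$$\sum_{w'}z^{|w'|}\,|\mathbb ES^{w'}_{t,t'}|\le\big(e^{z\tau}\cosh(z\sqrt{d\tau})\big)^{\Delta/\tau}\le e^{\Delta(z+dz^2/2)}.$$

For $|w'|=j\ge1$, the choice $z=\sqrt{j/\Delta}$ gives $|\mathbb ES^{w'}_{t,t'}|\le e^{(1+d)j}(\Delta/j)^{j/2}$. The shuffle identity writes $(S^w)^p$ as a sum of at most $p^j$ terms $S^{w'}$ with $j=p|w|\ge p$. This proves (2) for $\mu^{\otimes k}$.

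By (a), Chen's identity and independence of the blocks, $(\nu^\circ)^{\otimes k}$ has the same expected signatures up to degree $N$ on all fine-grid intervals. So (2) holds for it too.

(c) Apply Markov's inequality with $p=N/|w|$ for $|w|\in\{1,2\}$. The probability is at most $CK^2(e^{1+d}\sqrt N\,h^{1/10})^N$. This is below $2^{-4L}$, since $N\log k\ge4L^{1.1}/\sqrt m$. ∎

### 5.2 Theorem 2

**Part 1: derivative bounds.** Put $r=j+|w|$. The product rule expands a $j$th derivative of $V_wu$ into at most $r!$ terms. Each contains one derivative of $u$ and $|w|$ derivatives of vector fields, with orders summing to $r$. By A1, for nonempty $w$,

$$\|V_wu\|_j\le(r+1)^{Cr}\|u\|_r,\qquad\|V_w\,\mathrm{id}\|_0\le(|w|+1)^{C|w|}.\tag{4}$$

We also claim that, for $r\ge2$,

$$\|P_{t,t'}u\|_r\le r^{Cr}e^{Cr^2(t'-t)}\|u\|_r.\tag{5}$$

To prove this, shift the initial time to zero and write (1) in Itô form, with coefficients $b_i$. Then $|\nabla b_i|\le C$ and $|\nabla^jb_i|\le r^{Cj}$ for $1\le j\le r$. Fix $r$ unit directions. For nonempty $I\subseteq\{1,\dots,r\}$, let $Y_I$ be the derivative of $X^x$ in the directions indexed by $I$. It satisfies

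$$dY_I=\sum_i\big(\nabla b_i(X)Y_I+F_{I,i}\big)\,dB^i,\qquad F_{I,i}=\sum_{\mathcal P}\nabla^{|\mathcal P|}b_i(X)[Y_A:A\in\mathcal P],$$

where $\mathcal P$ runs over the partitions of $I$ into at least two parts.

Let $p=2r/|I|$ and $y_I(t)=\|Y_I(t)\|_{L^p}$. The Burkholder–Davis–Gundy inequality holds with constant $C\sqrt p$ in any Hilbert space. Therefore

$$y_I(t)^2\le C\,\mathbf 1[|I|=1]+C_0r\int_0^t\big(y_I^2+\max_i\|F_{I,i}\|_{L^p}^2\big).$$

By induction on $|I|$, Hölder's and Gronwall's inequalities give $y_I(t)\le\beta_Ie^{C_0r|I|t}$. Here $\beta_I=C$ for singletons, and otherwise

$$\beta_I=\sqrt{C_0r}\,\sum_{\mathcal P}r^{C|\mathcal P|}\prod_{A\in\mathcal P}\beta_A.$$

Unfolding this recursion gives a sum over rooted trees with leaf set $I$ and fewer than $2|I|$ vertices. There are at most $(2|I|)^{2|I|}$ such trees, so $\beta_I\le r^{C|I|}$. The chain rule for $u(X^x)$ has at most $r^r$ terms, and Hölder's inequality yields (5).

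**Part 2: expansion in the step size.** This is a quantitative form of the expansion of Talay and Tubaro (1990). We use a modified generator, as in Debussche and Faou (2012). For the rest of this proof let $r=\lceil\sqrt L\rceil$, so that $4R\le r$.

Let $Q$ be the Markov operator of one step of the walk. Consider the formal series

$$A(\tau)=\frac1{2d}\sum_{i,\pm}\exp\big(\tau V_0\pm\sqrt{d\tau}\,V_i\big)=\sum_{j\ge0}\tau^jA_j,\qquad G(\tau)=\ln A(\tau)=\sum_{j\ge1}\tau^jG_j.$$

Odd powers of $\sqrt\tau$ cancel. The operator $G_1=V_0+\frac12\sum_{i\ge1}V_i^2$ is the generator of (1).

The coefficient of $\tau^j$ in $A$, or in any power of $G$, is a combination of operators $V_w$ with $|w|\le2j$. Its absolute coefficient sum is at most $C^j$. Indeed, $A-1$ is majorized by $e^{\tau+\sqrt{d\tau}}-1$, which is at most $1/2$ for a small fixed $\tau$. At that value $G$ is majorized by $\ln2<1$.

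Taylor's formula along one step, together with (4), gives

$$\Big\|Qu-\sum_{i\le j}\tau^iA_iu\Big\|_0\le2^{o(L)}\tau^{j+1}\|u\|_{2j+2}\qquad(j\le R).\tag{6}$$

Define functions $u_j$, independent of $\tau$, by

$$-\partial_tu_j=\sum_{i=0}^jG_{i+1}u_{j-i},\qquad u_0(1)=F,\qquad u_j(1)=0\quad(j\ge1).$$

They are continuous at the switching times, and $u_0(t)=P_{t,1}F$. For $j\ge1$, Duhamel's formula gives

$$u_j(t)=\sum_{\substack{j_1+\dots+j_i=j\\ j_1,\dots,j_i\ge1}}\ \int_{t<t_1<\dots<t_i<1}P_{t,t_1}G_{j_1+1}P_{t_1,t_2}\cdots G_{j_i+1}P_{t_i,1}F.$$

For $j<R$, each term has at most $2R$ operator factors and uses at most $4R$ extra derivatives. The time increments in (5) sum to at most one. Since $Rr\log r=o(L)$, we obtain

$$\|u_j(t)\|_r\le C^R\,r^{CRr}\,e^{Cr^2}\,\|F\|_{2r}\le2^{CL}.$$

Put $\bar u=\sum_{j<R}\tau^ju_j$. Between switching times, the formal series $u=\sum_j\tau^ju_j$ satisfies $-\tau\partial_tu=G(\tau)u$. Hence $e^{-\tau\partial_t}u=A(\tau)u$ as formal series.

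Now expand $u_j(t-\tau)$ by Taylor's formula and $Qu_j(t)$ by (6), both to order $R-j$. In $Q\bar u(t)-\bar u(t-\tau)$, all powers of $\tau$ up to $R$ cancel. The missing term $\tau^Ru_R$ does not matter, because it would appear on both sides.

The time derivatives in the remainders are coefficients of powers of $G$ applied to $u$. They therefore involve at most $2R+2$ spatial derivatives of $u_0,\dots,u_{R-1}$. For fine-grid times $t$ we conclude that

$$\|\bar u(t)\|_r\le2^{CL},\qquad\|Q\bar u(t)-\bar u(t-\tau)\|_0\le2^{CL}\tau^{R+1}\le2^{CL-L^{1.05}}.\tag{7}$$

**Part 3: one block.** Here $\Phi_\omega$ denotes the flow over one block, during which the fields do not switch. We show that

$$\big\|\mathbb E_{\nu^\circ}[u\circ\Phi_\omega]-\mathbb E_\mu[u\circ\Phi_\omega]\big\|_0\le2^{o(L)-L\sqrt m/2}\,\|u\|_r.\tag{8}$$

Fix $x$ and put $n_0=rm$, so that $4n_0\le N$. Define

$$\delta_i=\sum_{|w|=i}S^w_{0,h}\,V_w\mathrm{id}(x),\qquad z=x+\sum_{i=1}^m\delta_i.$$

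Iterating the fundamental theorem of calculus gives

$$\Phi_\omega(x)=z+\sum_{m<i\le n_0}\delta_i+E,\qquad E=\sum_{j=0}^d\sum_{|w|=n_0}\int_0^h(V_jV_w\mathrm{id})(\phi^x_\omega(t))\,S^w_{t,h}\,d\omega^j_t.$$

Let $\Xi$ be the maximum of $|S^w_{t,t'}|^{1/|w|}$ over $1\le|w|\le n_0$ and fine-grid times in the block. For arbitrary $t$, splitting at the next grid point gives $|S^w_{t,h}|\le(|w|+1)\Xi^{|w|}$. By (4), there is a constant $C_1$ such that $\xi=L^{C_1}\Xi$ satisfies

$$|\delta_i|\le\xi^i,\qquad|E|\le\Lambda\xi^{n_0}.$$

Consider the truncated Taylor polynomial

$$\Pi(\omega)=\sum_{j<r}\frac1{j!}\sum_{\substack{i_1,\dots,i_j>m\\ i_1+\dots+i_j\le n_0}}\nabla^ju(z)[\delta_{i_1},\dots,\delta_{i_j}].$$

The point $z$ depends only on $S^{\le m}_{0,h}$. By the shuffle identity, $\Pi$ therefore lies in $\mathcal F_{Kh}$, and it has the same mean under $\mu$ and $\nu^\circ$. This is the purpose of the cells: $r$ derivatives of $u$ give an expansion to order $rm$.

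If $\xi\le1$, we bound separately the effect of $E$, the Taylor remainder at $z$, and the omitted terms. This gives

$$|u(\Phi_\omega(x))-\Pi|\le\|u\|_r\big(\Lambda\xi^{n_0}+(n_0\xi^m)^r+rn_0^r\xi^{n_0}\big).$$

If $\xi>1$, then $|u(\Phi_\omega(x))|+|\Pi|\le\|u\|_r(1+rn_0^r)\xi^{n_0}$. In both cases the difference is at most $2^{o(L)}\|u\|_r\,\Xi^{n_0}$.

Finally, use Jensen's inequality and (2) with $p=2\lceil n_0/|w|\rceil$. Under either measure,

$$\mathbb E\,\Xi^{n_0}\le K^2(d+1)^{n_0+1}\big(e^{1+d}\sqrt{2n_0h}\big)^{n_0}\le2^{o(L)}h^{n_0/2}.$$

Since $n_0\log k\ge L\sqrt m$, this proves (8).

**Part 4: summation.** By (7) and (8), the $\nu^\circ$-operator of a block maps $\bar u(t)$ to $\bar u(t-h)$ with error at most $2^{-4L}$. Here we use $m\to\infty$. Markov operators contract the supremum norm, so these errors add over the $k$ blocks. Replacing $\nu^\circ$ by $\nu$ costs at most $2k2^{-4L}\|F\|_0$, by Lemma 1(c). Thus

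$$\Big\|\mathbb E_{\nu_l^{\otimes k}}[F\circ\Phi_\omega]-\sum_{j<R}\tau^ju_j(0)\Big\|_0\le Ck2^{-4L}.$$

The step $\tau$ is proportional to $1/l$. Multiplying by $c_l$ and summing, (3) gives the theorem. No constant in this proof depends on $d_x$. ∎

### 5.3 Theorem 4

Fix contractions $U_{i,a}$ on a Hilbert space $\mathcal H$. Interpret a string $a_{i+1}\cdots a_j$ in position $(i,j)$ as $U_{i+1,a_{i+1}}\cdots U_{j,a_j}$. String matrices then act on $\mathcal H^{k+1}$, compatibly with products. We have $\|\mathbf T_\rho\|\le2$ and $\|\mathbf T_\rho^{-1}\|\le k+1$.

Let $\#\mathbf M$ be the total number of terms in a string matrix $\mathbf M$, before like terms are collected. This count is subadditive and submultiplicative. Every term in Steps 3–5 of the algorithm has a coefficient of modulus at most one, so $\|\mathbf M\|\le\#\mathbf M$.

Let $\iota:\mathcal H\to L^2(\mathbb F_2^\ell;\mathcal H)$ be the embedding as constant functions. For a $\beta$-biased $\alpha$, define $\mathsf H\psi(y)=\mathbb E\,\psi(y+\alpha)$. Diagonalizing by characters gives

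$$\mathsf H=\iota\iota^*+\mathsf E,\qquad\|\mathsf E\|\le\beta.\tag{9}$$

**Part 1: the generator.** Put $\beta_0=k^{-s-5}$. For contraction-valued functions $F,F'$ and a $\beta_0$-biased $\alpha$, (9) gives

$$\|\mathbb E[F(\sigma)F'(\sigma+\alpha)]-\mathbb EF\,\mathbb EF'\|\le\beta_0.$$

So each level of the generator at most doubles the error and adds $\beta_0$. For all contractions $U_{i,a}$, therefore,

$$\Big\|\mathbb E_{\mathrm{Gen}}\prod_iU_{i,a_i}-\prod_i\mathbb E_{\tilde\nu}U_{i,a}\Big\|\le k\beta_0.\tag{10}$$

Taking some factors to be the identity gives the same bound for substrings.

**Part 2: irregular strings are rare.** Fix coarse-grid times $t<t'$ and put $\rho=H\sqrt{t'-t}$. By (2), the event $\|S_{t,t'}\|_*>\rho$ has $(\nu^\circ)^{\otimes k}$-probability at most $C(e^{1+d}\sqrt N/H)^N\le2^{-N}$. Its $\tilde\nu^{\otimes k}$-probability is therefore at most

$$2^{-N}+k(2^{-4L}+q2^{-b})\le\beta_0,$$

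since $\log(1/\beta_0)=O(\sqrt L)$.

To transfer this to the generator, consider the group of elements $1+y_1+y_2$ of the tensor algebra truncated at level two. Right multiplication preserves Lebesgue measure, so blocks act unitarily on its $L^2$ space. Let $D_\rho=\{\|y\|_*\le\rho\}$ and

$$\varphi(S)=\frac{|\{y\in D_\rho:\ yS\in D_{2\rho}\}|}{|D_\rho|}.$$

Subadditivity and the bound $\|y^{-1}\|_*\le\sqrt2\|y\|_*$ show that

$$\mathbf 1[\|S\|_*\le\rho]\le\varphi(S)\le\mathbf 1[\|S\|_*\le4\rho].$$

Moreover, $\varphi$ is a matrix coefficient of the unitary action. By (10), the means of $\varphi(S_{t,t'})$ under the generator and under $\tilde\nu^{\otimes k}$ differ by at most $k\beta_0(|D_{2\rho}|/|D_\rho|)^{1/2}=Ck\beta_0$.

A union bound over $t,t'$ shows that the generator's output is irregular with probability at most $Ck^3\beta_0$. By (10), every entry of $\mathbb E\mathbf A-\mathbf T_{\tilde\nu}^{-1}$ then has norm at most $Ck^3\beta_0$. Hence

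$$\|I-(\mathbb E\mathbf A)\mathbf T_{\tilde\nu}\|\le Ck^4\beta_0\le k^{-s}.\tag{11}$$

**Part 3: the wide walk.** Let $\Delta$ be an operator-valued function with $\|\Delta(\sigma)\|\le W$ and $\|\mathbb E\Delta\|\le W\beta$. We claim that along $\mathrm{Walk}(\ell,J,\beta)$,

$$\|\mathbb E[\Delta(\sigma_1)\cdots\Delta(\sigma_J)]\|\le\big(2W\beta^{1-1/s}\big)^J.\tag{12}$$

We may take $W=1$. On functions of $y\in(\mathbb F_2^\ell)^s$, let $\mathsf M_j$ be multiplication by $\Delta$ evaluated at component $j\bmod s$. The expectation equals $\iota^*\mathsf M_1\mathsf H\mathsf M_2\cdots\mathsf H\mathsf M_J\iota$. Substituting (9) gives $2^{J-1}$ terms. Each is a product of *runs*

$$\iota^*\mathsf M_{j+1}\mathsf E\,\mathsf M_{j+2}\cdots\mathsf E\,\mathsf M_{j+i}\,\iota,$$

whose lengths $i$ sum to $J$. It suffices to bound each run by $\beta^{i(1-1/s)}$. There are three cases.

- If $i=1$, the run equals $\mathbb E\Delta$, which has norm at most $\beta$.
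- If $i>s$, its norm is at most $\beta^{i-1}\le\beta^{i(1-1/s)}$.
- If $2\le i\le s$, the run vanishes. Indeed, any $s$ consecutive $\sigma_j$ are independent and uniform, because they read different components of $y_1$ up to independent shifts. Substituting $\mathsf E=\mathsf H-\iota\iota^*$ therefore gives $(1-1)^{i-1}(\mathbb E\Delta)^i=0$.

This proves (12).

**Part 4: the two corrections.** For any operators $\mathbf M_j$ and $\Delta_j=I-\mathbf M_j\mathbf T$, telescoping gives

$$I-\Big(\sum_{j=1}^J\Delta_1\cdots\Delta_{j-1}\mathbf M_j\Big)\mathbf T=\Delta_1\cdots\Delta_J.\tag{13}$$

This identity holds for each value of the seeds, so they need not be independent.

In Step 4 of the algorithm, averaging over the independent blocks $a_i$ replaces each $\mathbf T_{\delta_{a_i}}$ by $\mathbf T_{\tilde\nu}$. Also

$$\#(I-\mathbf A\mathbf T_{\delta_a})\le k+1+(k+1)^2(2k+1)\le k^4.$$

Thus $\|I-\mathbf A\mathbf T_{\tilde\nu}\|\le k^4$ and $\#\mathbf Y\le k_1^5$. Equations (11)–(13), with $W=k^4$ and $\beta=k^{-s}$, give

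$$\|I-(\mathbb E\mathbf Y)\mathbf T_{\tilde\nu}\|\le(2k^{5-s})^{J_1}\le k_1^{6-s}.$$

We have $\|\mathbf T_\nu-\mathbf T_{\tilde\nu}\|\le q2^{-b}$ and $s\log k_1=O(L^{0.7})$. Therefore $\|I-(\mathbb E\mathbf Y)\mathbf T_\nu\|\le k_1^{7-s}$.

Since $\log k_1\ge L^{0.7}/\sqrt m$, we have $kq=o(k_1)$, and so $\#(I-\mathbf Y\mathbf T_\nu)\le k_1^6$. Apply (12) and (13) to Step 5, with $W=k_1^7$ and $\beta=k_1^{-s}$:

$$\|I-(\mathbb E\mathbf Z)\mathbf T_\nu\|\le(2k_1^{8-s})^{J_2}\le k_1^{-(s-9)J_2}\le2^{-L}.$$

Multiplying by $\mathbf T_\nu^{-1}$ and taking the $(0,k)$ entry proves (b).

**Part 5: counting.** Recall that $m\ge s^4$ and $s\to\infty$. The seed lengths satisfy

$$\ell_0=b+O(s\log^2k)=O(L/s^3),\qquad \ell_1=s\ell_0+O\big(J_1(b+s\log k)\big)=O(L/s^2).$$

Step 5 uses at most

$$s\ell_1+2J_2\big(s\log k_1+O(\log L)\big)=\frac{2s}{s-9}L+o(L)=(2+o(1))L$$

bits. For each value of these bits, $\#\mathbf Z\le J_2k_1^{6J_2}=2^{o(L)}$. Each term has a description of length $2^{o(L)}$ and is computed in time $2^{o(L)}$. Averaging over the bits proves (a).

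Every output string is a concatenation of at most $J_2(2J_1+1)=O(\sqrt{Lm})\le L^{0.6}$ pieces. Each piece is one admissible block, or a substring of a regular string of admissible blocks.

An interval inside a piece splits into at most one coarse-grid interval, two fine-grid intervals within blocks, and two partial steps. A partial step of duration $\Delta$ has $\|S\|_*\le\sqrt{d\Delta}$. By subadditivity,

$$\|S_{t,t'}\|_*\le(4H+2+2\sqrt d)(t'-t)^{2/5},$$

which proves (c). ∎

### 5.4 Theorem 5

The bounds on size, time and weights follow from Theorem 4(a) and (3).

For (b), let $U_{i,a}$ be composition with the flow of block $a$ on the $i$th coarse interval. These operators are unitary on $L^2(\pi)$. Theorems 2 and 4(b) give $\|\mathrm{Err}\|_{L^2(\pi)}\le2^{-L+o(L)}$, with no dependence on $d_x$.

We now prove (a), first for $g=0$.

**Part 1: flows along the output paths.** We use the following consequence of the rough-path Lipschitz estimate (Friz and Victoir, 2010, Theorem 10.26, with $p=5/2$). Suppose that the fields are bounded in $C^3$, and that $\|S_{t,t'}\|_*\le H'(t'-t)^{2/5}$ throughout an interval of length $\Delta$. Then the flow over that interval is Lipschitz with constant $C\exp(CH'^{5/2}\Delta)$. Reversing the path gives the same bound for the inverse flow.

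Apply this on the intervals of Theorem 4(c), subdivided at the switching times. Along every output path, the flows between any two times, and their inverses, have Lipschitz constant at most

$$C^{L^{0.6}+2^\kappa}\exp(CH^{5/2})=\exp\big(O(L^{0.875})\big).$$

Each higher derivative of the flow solves the linearized equation, with a forcing term that is polynomial in the lower derivatives. Variation of constants bounds it by the product of $\Lambda$, this Lipschitz constant and the size of the forcing. By induction, for each fixed $r$,

$$\max_{1\le j\le r}|\nabla^j\Phi_{\omega_z}|\le2^{o(L)},\qquad|\ln\det\nabla\Phi_{\omega_z}|\le\Gamma:=L^{0.9}.\tag{14}$$

**Part 2: a measure-preserving lift.** We use the extension of Maharam (1964). On $\mathbb R^{d_x}\times\mathbb R$, define $\hat V_i(x,y)=(V_i(x),-\operatorname{div}V_i(x))$. These fields satisfy A1 with a larger $M$. Their flow is

$$\hat\Phi_\omega(x,y)=\big(\Phi_\omega(x),\ y-\ln\det\nabla\Phi_\omega(x)\big).$$

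It preserves the measure $\mathfrak m=e^y\,dx\,dy$. So the block flows act unitarily on $L^2(\mathfrak m)$.

For $a\ge1$, choose a cutoff $\chi_a:\mathbb R\to[0,1]$ that equals one on $[-a,a]$ and vanishes outside $[-a-1,a+1]$. We can require $|\chi_a^{(j)}|\le C^{j+1}(j!)^2$, uniformly in $a$. Fix a starting point $x_0$ and put

$$\chi(x)=\prod_j\chi_{1+M\Lambda}(x^j-x_0^j),\qquad F(x,y)=f(x)\,\chi(x)\,\chi_{\Gamma+1}(y).$$

For some $\Upsilon=(1+|x_0|)^M2^{o(L)}$, the function $F/\Upsilon$ satisfies the hypothesis of Theorem 2, with a constant independent of $L$ and $x_0$. Its support has $\mathfrak m$-measure $2^{o(L)}$. Let $\hat P$ denote the lifted transition operator. Theorems 2 and 4(b) give

$$\sum_z\lambda_zF\circ\hat\Phi_{\omega_z}-\hat P_{0,1}F=E_1+E_2,\qquad\|E_1\|_0\le\Upsilon2^{-2L},\quad\|E_2\|_{L^2(\mathfrak m)}\le\Upsilon2^{-L+o(L)}.\tag{15}$$

**Part 3: recovering the point value.** Fix an integer $r\geq2$. Choose a smooth function $\psi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,r-1$. For $0<\eta\le1$, set

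$$\psi_\eta(x)=\eta^{-d_x}\psi\big((x-x_0)/\eta\big),\qquad\Psi(x,y)=\psi_\eta(x)\,e^{-y}\,\mathbf 1_{[0,1]}(y).$$

Then $\|\Psi\|_{L^1(\mathfrak m)}\le C$ and $\|\Psi\|_{L^2(\mathfrak m)}\le C\eta^{-d_x/2}$.

On the support of $\Psi$, the length bound and (14) give $F(\hat\Phi_{\omega_z}(x,y))=f(\Phi_{\omega_z}(x))$ exactly. The lifted diffusion has bounded coefficients, so it moves farther than $\Gamma$ with probability at most $Ce^{-\Gamma^2/C}$. By the Cauchy–Schwarz inequality,

$$|\hat P_{0,1}F(x,y)-P_{0,1}f(x)|\le\Upsilon2^{-2L}$$

on the same set. Integrating (15) against $\Psi\,d\mathfrak m$ now yields

$$\Big|\int\psi_\eta(x)\,\mathrm{Err}(x)\,dx\Big|\le\Upsilon\,\eta^{-d_x/2}\,2^{-L+o(L)}.$$

On the unit ball about $x_0$ we have $|\nabla^r\mathrm{Err}|\le\Upsilon2^{o(L)}$. For the cubature sum this follows from (14), A2 and $\sum_z|\lambda_z|\le2^{o(L)}$. For $P_{0,1}f$ it follows from A2 and the moment bounds in the proof of (5). Taylor's formula and the vanishing moments give

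$$|\mathrm{Err}(x_0)|\le\Upsilon2^{o(L)}\big(\eta^r+\eta^{-d_x/2}2^{-L}\big).$$

Take $r>d_x/\delta$ and $\eta=2^{-L/r}$. This proves (a) for $g=0$ and large $L$.

**Part 4: running costs.** By linearity it remains to treat $f=0$. Append a state coordinate that starts at zero and has drift $g\chi/\Upsilon$. The enlarged fields satisfy A1, with order $\max(\gamma,2)$ and constants independent of $L$ and $x_0$.

Apply the case just proved, with $\delta/2$ in place of $\delta$ and with the new coordinate as terminal loss. Then multiply by $\Upsilon$. The cutoff $\chi$ equals one along every cubature trajectory from $x_0$. For the diffusion, removing it changes the expectation by at most $\Upsilon2^{-2L}$, by the same Gaussian tail bound.

This proves (a) for large $L$. In both (a) and (b), the finitely many remaining values of $L$ are covered by increasing $C$. ∎

### 5.5 Corollary 6

Let $E=\mathcal J_\varepsilon-\mathcal J$. By A3, all moments of $\zeta^\theta(v)$ are uniformly bounded. Theorem 5(a) therefore gives $|E|\le C\varepsilon^{1-\delta/2}$ on a neighbourhood of $\Theta$.

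Fix $r>j$. The derivatives of a trajectory with respect to $(\theta,x)$ solve the same linearized equation as in the proof of (14). Their forcing terms are polynomial in lower derivatives, with coefficients of polynomial growth in the state.

Along output paths the state is bounded by $|x|+M\Lambda$. So the derivatives up to order $r$ are at most $2^{o(L)}(1+|x|)^C$. For the diffusion, the Burkholder–Davis–Gundy and Gronwall inequalities bound each of their moments by a polynomial in $|x|$. It follows that $|\nabla^rE|\le2^{o(L)}$.

For small $\eta$, the standard interpolation inequality on a ball of radius $\eta$ about $\theta\in\Theta$ gives

$$|\nabla^jE(\theta)|\le C\big(\eta^{-j}\sup|E|+\eta^{r-j}\sup|\nabla^rE|\big).$$

Take $\eta=\varepsilon^{1/r}$ and $r>2j/\delta$. ∎

### 5.6 Proposition 7

Choose $J$ with $4n\le2^J<8n$. Put $\alpha=e^{-3J^{1/3}}/(2J)$ and $\Omega=2\sqrt J/\alpha$. For $u\in\{-1,0,1\}^J$, define

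$$a_u(t)=\alpha\sum_{j=1}^Ju_j\sqrt2\cos(2\pi jt).$$

On $\mathbb R^2$, take $V_0=\partial_1$ and $V_1=a_u(x^1)\partial_2$, with all other fields zero. Since $J^r\le(r!)^3e^{3J^{1/3}}$, A1 holds with $M=7$ and $\gamma=3$. Take $g=0$ and

$$f(x)=e^{-(\ln\Omega)^2/4}\cos(\Omega x^2),$$

where $x^2$ is the second coordinate. Then $|\nabla^rf|\le e^{r^2}$, so A2 holds.

Let $I_u(\omega)=\int_0^1a_u\,d\omega^1$, which is linear in $u$. For $u,u'\in\{0,1\}^J$, define

$$\mathsf G_{uu'}=\mathbb E\cos\big(\Omega I_{u-u'}(B)\big)=e^{-2J|u-u'|^2},\qquad\hat{\mathsf G}_{uu'}=\sum_z\lambda_z\cos\big(\Omega I_u(\omega_z)-\Omega I_{u'}(\omega_z)\big).$$

The off-diagonal row sums of $\mathsf G$ are at most $2^Je^{-2J}<1/2$, so its eigenvalues exceed $1/2$. The addition formula for the cosine shows that $\hat{\mathsf G}$ has rank at most $2n$. Restricting to its kernel gives

$$\|\mathsf G-\hat{\mathsf G}\|_{\mathrm F}^2\ge(2^J-2n)/4\ge2^J/8.$$

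Some entry of $\mathsf G-\hat{\mathsf G}$ therefore has modulus at least $1/(8\sqrt n)$. For the corresponding model $a_{u-u'}$,

$$|\mathrm{Err}(0)|\ge\frac{e^{-(\ln\Omega)^2/4}}{8\sqrt n}.$$

Since $\ln\Omega=O((\log n)^{1/3})$, the claim follows. ∎
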